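# The Exact Competitive Ratio of MAP Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online logistic regression on adversarial data, with inputs in the unit ball and a fixed Gaussian prior of variance $\nu^2$. Kakade and Ng showed that, for $\nu\le 1/2$, the logloss of maximum a posteriori (MAP) prediction is at most 4 times the best penalized loss in hindsight, plus $O(n\log T)$ for $T$ examples in dimension $n$. We find the best possible factor for every $\nu$. It is the largest ratio $\kappa(\nu)$ of the logistic loss to its Moreau envelope, and $\kappa(1/2)\approx1.051$. Our main result is a construction that forces the ratio $\kappa(\nu)-\epsilon$ in only $O_{\nu,\epsilon}(\log\log T)$ dimensions. We also prove that this order of dimension is necessary. Consequently, the factor $\kappa(\nu)$ needs no additive term, while for every factor strictly between 1 and $\kappa(\nu)$ the best additive term valid for all $T$ is doubly exponential in $n$.

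## 1 Introduction

Bayesian logistic regression predicts well on arbitrary data, but it requires integrating over the posterior. The usual substitute is the mode of the posterior, that is, $L_2$-regularized logistic regression. We ask how much this substitution can cost.

Let $\Phi(S)$ be the smallest value, over all parameters $\theta$, of the cumulative logloss on the sequence $S$ plus the prior penalty $\|\theta\|^2/2\nu^2$. For inputs of norm at most 1, Kakade and Ng (2004) proved that Bayesian model averaging (BMA) and MAP satisfy

$$L_{\rm BMA}(S)\le\Phi(S)+\frac n2\log\Big(1+\frac{T\nu^2}{n}\Big),\qquad L_{\rm MAP}(S)\le4\Phi(S)+2n\log\Big(1+\frac{T\nu^2}{n}\Big),\tag{1}$$

the latter for $\nu\le1/2$. They showed that ridge regression cannot have a factor of 1 with a sublinear additive term, but gave no lower bound for logistic regression. Their ridge example uses a single round of square loss $\Omega(T)$. It has no logistic analogue, because here a round adds at most $\nu^2/2$ to $L_{\rm MAP}-\Phi$. An adversary must therefore keep the estimate unstable for a constant fraction of all rounds, although the examples that do so also add curvature to the posterior.

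We show that this is possible in very low dimension. For each fixed $\nu$, the smallest factor that can replace 4 in (1) is an explicit number $\kappa(\nu)>1$. Any smaller factor fails by $\Omega(T)$ on a sequence in dimension $O(\log\log T)$, on which BMA exceeds $\Phi$ by only $O(\log T\log\log T)$. Conversely, $L_{\rm MAP}-\Phi=o(T)$ whenever $n\le\frac13\log\log T$.

Much of the work since (1) concerns the best achievable regret (Foster et al., 2018; Shamir, 2020) and efficient ways to approach it (Jézéquel et al., 2020; Di Gennaro et al., 2026). The closest lower bound is due to Hazan et al. (2014), who answered a question of McMahan and Streeter (2012). They show that a learner predicting with one parameter vector in a ball of radius $D$ has regret $\Omega(\sqrt{DT})$ when $n\ge2$ and $T=O(e^D)$. Only $D=O(\sqrt T)$ is relevant to $\Phi$, so this bound is sublinear and does not constrain the factor. We borrow two devices from their construction: examples placed on the nearly linear part of the loss, and short inputs that hold one coordinate in place.

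The inequality $L_{\rm MAP}\le\kappa(\nu)\Phi$ follows from the standard analysis of follow-the-regularized-leader (see McMahan, 2017), and we claim no novelty for that argument. Related bounds appear in Helmbold et al. (1999) for gradient descent, and in Azoury and Warmuth (2001) and Zhdanov and Kalnishkan (2013) for ridge regression. Our contributions are the matching construction and the order of the dimension it needs. These results are asymptotic, with large constants. The prior is not tuned to $T$, and the comparator has norm of order $\sqrt T$, as it does in the ridge example of Kakade and Ng.

## 2 MAP Estimation

We absorb each label into the sign of its input. A sequence $S$ is then a list $x_1,\dots,x_T\in\mathbb R^n$, and we always require $\|x_t\|\le1$. The *margin* of $x$ at $\theta$ is $x\cdot\theta$. An example with margin $z$ has loss $f(z)$ and *pull* $\pi(z)$, where

$$f(z)=\log(1+e^{-z}),\qquad \pi(z)=-f'(z)=\frac1{1+e^z}.$$

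Under the prior $\mathcal N(0,\nu^2I_n)$, the MAP estimate $\theta_t$ minimizes

$$F_t(\theta)=\frac{\|\theta\|^2}{2\nu^2}+\sum_{s\le t}f(x_s\cdot\theta).$$

Write $\Phi_t=F_t(\theta_t)$ and $z_t=x_t\cdot\theta_{t-1}$, so that $\Phi(S)=\Phi_T$ and $L_{\rm MAP}(S)=\sum_tf(z_t)$. Note that $\Phi(S)\le T\log 2$. Finally, define the Moreau envelope $f_\lambda$ and the constant $\kappa=\kappa(\nu)$ by

$$f_\lambda(z)=\min_u\Big\{f(z+u)+\frac{u^2}{2\lambda}\Big\},\qquad \kappa(\nu)=\sup_z\frac{f(z)}{f_{\nu^2}(z)}.$$

Since $f$ is convex and $f'<0$,

$$0<f(z)-f_{\nu^2}(z)\le\nu^2\pi(z)^2/2.\tag{2}$$

As $\pi\le\min(1,f)$, the ratio defining $\kappa$ tends to 1 at $\pm\infty$, so $1<\kappa<\infty$. Also $f=-\log(1-\pi)\ge2\pi^2$, which gives $\kappa(\nu)\le16/15$ for $\nu\le1/2$. Numerically, $\kappa(1/2)\approx1.051$.

### 2.1 A Useful One-Step Bound

Let $B(z',z)=f(z')-f(z)-f'(z)(z'-z)\ge0$.

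**Lemma 2.1:** *For all $t\le u$,*

$$\Phi_u-\Phi_t=\frac{\|\theta_u-\theta_t\|^2}{2\nu^2}+\sum_{s\le t}B(x_s\cdot\theta_u,\,x_s\cdot\theta_t)+\sum_{t<s\le u}f(x_s\cdot\theta_u).\tag{3}$$

*Moreover $f_{\nu^2}(z_t)\le\Phi_t-\Phi_{t-1}\le f(z_t)$, and hence $L_{\rm MAP}(S)\le\kappa\Phi(S)$.*

**Proof:** Since $\nabla F_t(\theta_t)=0$, the difference $F_t(\theta_u)-F_t(\theta_t)$ is a Bregman divergence of $F_t$, which gives (3). With $d=\theta_t-\theta_{t-1}$, it follows that

$$\Phi_t-\Phi_{t-1}\ge f(z_t+x_t\cdot d)+(x_t\cdot d)^2/2\nu^2\ge f_{\nu^2}(z_t)\ge f(z_t)/\kappa.$$

The remaining inequality is $\Phi_t\le F_t(\theta_{t-1})$. $\square$

### 2.2 The Price of a Smaller Factor

Let $A(\gamma,n)$ be the supremum of $L_{\rm MAP}(S)-\gamma\Phi(S)$ over all finite sequences in dimension $n$, including the empty one.

**Theorem 2.2:** *Fix $\nu>0$. If $\gamma\ge\kappa(\nu)$, then $A(\gamma,n)=0$ for all $n$. If $1<\gamma<\kappa(\nu)$, there are $c,C>0$, depending on $\nu$ and $\gamma$, such that for all sufficiently large $n$,*

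$$\exp(e^{cn})\le A(\gamma,n)\le\exp(e^{Cn}).$$

This combines Theorems 3.1 and 4.1 below. The two sections can be read independently, and each has its own local notation.

**Proof:** The first claim is Lemma 2.1. By Theorem 3.1, $L_{\rm MAP}>\gamma\Phi$ implies $\log(2+\Phi)=O(16^n)$, and then $L_{\rm MAP}\le\kappa\Phi$ gives the upper bound. For the lower bound, apply Theorem 4.1 with $\epsilon=(\kappa-\gamma)/2$ and $T=\lfloor\exp(e^{n/C})\rfloor$, where $C$ is the constant of that theorem. $\square$

## 3 An Upper Bound in Low Dimension

**Theorem 3.1:** *There is a constant $C$, depending only on $\nu$, such that for every $n$ and every sequence $S$ in dimension $n$,*

$$L_{\rm MAP}(S)\le\Phi(S)+C\,16^n\frac{\Phi(S)}{\log(2+\Phi(S))}.$$

What matters here is that the dependence on $n$ is singly exponential. The last term is $o(T)$ for $n\le\frac13\log\log T$, and by Theorem 4.1, $16^n$ cannot be replaced by $e^{o(n)}$.

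In this section $\Phi=\Phi(S)$, $p_t=\theta_{t-1}$, and $r_t=f(z_t)-(\Phi_t-\Phi_{t-1})$. Thus $L_{\rm MAP}-\Phi=\sum_t r_t$. The letter $C$ denotes constants depending only on $\nu$.

### 3.1 Unstable Rounds

For $m\ge1$, call round $t$ *unstable* if $|z_t|\le m$ and $r_t\ge e^{-2m}$. Call a set of indices a *cluster* if $|x_s\cdot(p_t-p_s)|\le1$ for all $s,t$ in the set.

**Lemma 3.2:** *A cluster of unstable rounds has at most $e^{Cnm}$ elements.*

**Proof:** Partition the unit ball into $e^{Cnm}$ cells of diameter at most $e^{-2m}/2\nu^2$. Consider the rounds of the cluster whose inputs lie in one cell. Let $t$ be the last of them and let $d=\theta_t-\theta_{t-1}$. Strong convexity gives $\|d\|\le\nu^2$. By (3),

$$e^{-2m}+\sum_{s<t}B(x_s\cdot\theta_t,\,x_s\cdot p_t)\le f(z_t)-f(z_t+x_t\cdot d)\le|x_t\cdot d|\le\nu^2 .$$

Each other round $s$ under consideration therefore has $e^{-2m}/2\le|x_s\cdot d|\le\nu^2$. It also has $|x_s\cdot p_t|\le m+1$. Since $f''(z)\ge e^{-|z|}/4$, it contributes at least $e^{-Cm}$ to the sum. So the cell holds at most $e^{Cm}$ rounds. $\square$

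We will use *barycentric spanners* (Awerbuch and Kleinberg, 2008). Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. Indeed, by Cramer's rule, a basis of maximal volume has this property.

**Lemma 3.3:** *Let $J$ be a nonempty set of rounds and let $h\ge4n$. At most $9n^3\Phi\log_2(2|J|)/h$ rounds $s\in J$ have $x_s\cdot p_t<-h$ for some later $t\in J$.*

**Proof:** Repeatedly halve $J$, in order of time, to form a binary tree with singleton leaves. At each node choose indices whose vectors $p_u$ form a barycentric spanner for that node. Call $u$ a *witness* for $s$ if $u>s$ and $x_s\cdot p_u<-h/n$.

Take $s,t$ as in the statement. The spanner of the leaf $\{t\}$ contains a witness for $s$. Consider the highest ancestor of this leaf whose spanner contains a witness $u$. If it is the root, then $s$ contributes at least $h/n$ to $\Phi_{u-1}$. This accounts for at most $n^2\Phi/h$ rounds.

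Otherwise, the spanner of its parent contains a non-witness $u'$ with $|x_s\cdot p_{u'}|>h/n$. Apply (3) to the times $u-1$ and $u'-1$, taken in increasing order.

- If $u'\le s$, then $s$ contributes a loss of at least $h/n$.
- If $u'>s$, the two margins have opposite signs. For such margins $B(z',z)\ge B(z',0)\ge|z'|/2-\log2$, so $s$ contributes at least $h/4n$.

Each pair $(u,u')$ thus accounts for at most $4n|\Phi_{u-1}-\Phi_{u'-1}|/h$ rounds. There are at most $2n^2$ pairs per parent, and the increases of $\Phi_{t-1}$ across the nodes of one depth sum to at most $\Phi$. Summing over depths proves the lemma. $\square$

### 3.2 A Counting Lemma

The next lemma is purely geometric. We sort the indices by a local notion of rank and count those of each rank by a volume argument.

**Lemma 3.4:** *Let $\rho$ be an integer exceeding a suitable absolute constant, let $\rho_j=\rho^{12^j}$, and let $H\ge\rho_{n+1}^2$. Let $J$ be a finite ordered set, with $x_t,p_t\in\mathbb R^n$, $\|x_t\|\le1$ and $\tau_t\in[0,H)$ for each $t\in J$. Suppose that every cluster has at most $\rho$ elements, and that for $s<t$,*

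$$\|p_t-p_s\|^2\le\tau_t-\tau_s,\qquad x_s\cdot(p_t-p_s)\ge-\rho .$$

*Then $|J|\le H/\rho$.*

**Proof:** A *$j$-window* is the set of indices with $\tau_t\in[k\rho_j^2,(k+1)\rho_j^2)$ for some integer $k$. Windows are nested, and the points $p_t$ of a $j$-window have diameter at most $\rho_j$. A *$j$-minor at $t$* is a determinant

$$\det\big(x_{s_a}\cdot(p_{t_b}-p_t)\big)_{a,b=1}^j,$$

where $s_a$ and $t_a$ lie in the $a$-window of $t$. The empty minor equals 1. The *rank* of $t$ is the largest $j$ for which some $j$-minor at $t$ has modulus at least $1/\rho_j$. It lies between 0 and $n$.

We claim that a $(j+1)$-window $I$ contains at most $\rho_{j+1}\rho_j^9$ indices of rank $j$. There are at most $2H/\rho_{j+1}^2$ such windows, so the claim gives $|J|\le2H\sum_j\rho_j^{-3}\le H/\rho$.

The indices of rank 0 in a 1-window form a cluster, so assume $j\ge1$. Put $Q=\rho_1\cdots\rho_j\le\rho_j^{1.1}$. Because $\rho$ is large, every factor of the form $(2j)^{O(j)}$ below is at most $\rho_j^{0.1}$.

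*Reduction to $j$ dimensions.* Fix $t_0\in I$ of rank $j$, and let $G$ be the matrix of a minor certifying this. Bordering $G$ with any row $s\in I$ and column $t\in I$ gives a minor of modulus less than $1/\rho_{j+1}$. Define

$$\xi_s=\big(x_s\cdot(p_{t_b}-p_{t_0})\big)_b,\qquad q_t=G^{-1}\big(x_{s_a}\cdot(p_t-p_{t_0})\big)_a .$$

The Schur complement formula yields, for all $s,t,u\in I$,

$$|x_s\cdot(p_u-p_t)-\xi_s\cdot(q_u-q_t)|\le\varepsilon:=2\rho_j^{-11}.\tag{4}$$

The $\xi_s$ span $\mathbb R^j$. Change coordinates, dually for $\xi$ and $q$, so that a barycentric spanner of the $\xi_s$ becomes the standard basis. Then $\xi_s\in[-1,1]^j$ and $\|q_u-q_t\|_\infty\le\|p_u-p_t\|+\varepsilon$.

*A common direction.* For each $t\in I$ of rank $j$ choose a certifying minor, and let $X_t$ be the matrix with rows $\xi_{s_a}/\rho_a$. Column $b$ of the minor has entries of modulus at most $\rho_b$. Substituting (4) therefore changes the minor by at most $j!\,j\,2^jQ\varepsilon\le1/(2\rho_j)$. The result factors as $\det(\xi_{s_a})\det(q_{t_b}-q_t)$, and the second factor has modulus at most $j!\,2^jQ$. Hence

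$$|\det X_t|\ge(2\rho_j\,j!\,2^jQ^2)^{-1}\ge\rho_j^{-4}.$$

The parallelepipeds $X_t^{\top}[1,2]^j$ all lie in $[-1,1]^j$, since $\sum_a2/\rho_a\le1$. So some vector $v$ belongs to at least a fraction $2^{-j}\rho_j^{-4}$ of them. By (4), $v\cdot q_t$ varies by at most $\rho_{j+1}+\varepsilon$ on $I$. Keeping a further fraction of at least $1/(2\rho_{j+1})$, we obtain a set $I'$ on which it varies by at most 1.

*Counting $I'$.* Let $t$ be the first element of $I'$, let $u\in I'$, and let $s_a$ be the rows chosen for $t$. If $u>s_a$, then

$$x_{s_a}\cdot(p_u-p_t)=x_{s_a}\cdot(p_u-p_{s_a})+x_{s_a}\cdot(p_{s_a}-p_t)\ge-\rho-\rho_a.$$

If $u\le s_a$, then $u$ lies in the $a$-window of $t$ and the same bound holds. So every coordinate of $y=X_t(q_u-q_t)$ is at least $-2$. Writing $v=X_t^\top\omega$ with $\omega\in[1,2]^j$, we also have $\omega\cdot y\le1$. Therefore $\|y\|_\infty\le4j$.

Tile $\mathbb R^j$ with cubes of side $1/(2j)$. A cube containing some $q_u$ with $u\in I'$ lies in $\{q:\|X_t(q-q_t)\|_\infty\le5j\}$. By volume, there are at most $(20j^2)^j\rho_j^4$ such cubes. By (4), the indices in one cube form a cluster. The number of indices of rank $j$ in $I$ is thus at most

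$$2^j\rho_j^4\cdot2\rho_{j+1}\cdot(20j^2)^j\rho_j^4\cdot\rho\le\rho_{j+1}\rho_j^9.\qquad\square$$

**Proof of Theorem 3.1:** Let $m=\log\Phi/(C_1 16^n)$, where $C_1$ is large in terms of $\nu$. If $m<1$, the theorem follows from Lemma 2.1, so assume $m\ge1$.

By (2), $r_t\le\nu^2\pi(z_t)^2/2$. Treating the cases $z_t<-m$, $z_t>m$ and $|z_t|\le m$ in turn, we get $r_t\le Cf(z_t)/m$ on every round that is not unstable. These rounds contribute at most $C\kappa\Phi/m$. It remains to show that there are at most $\Phi/m$ unstable rounds, since each contributes at most $\nu^2/2$.

Suppose instead that $J$ is a set of $\lceil\Phi/m\rceil$ unstable rounds. Put

$$\rho=\lfloor\Phi^{1/(2\cdot12^{n+1})}\rfloor\ge e^{C_1nm/40}.$$

By Lemma 3.2, clusters in $J$ have at most $\rho$ elements. Delete the rounds described in Lemma 3.3 with $h=\rho/2$. Since $\log(2|J|)=O(C_116^nm)$, at least half of $J$ survives. For surviving $s<t$ we have $x_s\cdot(p_t-p_s)\ge-\rho/2-m\ge-\rho$.

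By (3), Lemma 3.4 applies with $\tau_t=2\nu^2\Phi_{t-1}$ and $H=(2\nu^2+1)\Phi$. It gives $\Phi/2m\le(2\nu^2+1)\Phi/\rho$, which is false for large $C_1$. $\square$

## 4 A Lower Bound for Logistic Regression

**Theorem 4.1:** *For all $\nu,\epsilon>0$ there are $c,C>0$ with the following property. For every sufficiently large $T$ there is a sequence $S$ of at most $T$ examples, in dimension at most $C\log\log T$, such that*

$$L_{\rm MAP}(S)\ge(\kappa(\nu)-\epsilon)\,\Phi(S)\qquad\text{and}\qquad\Phi(S)\ge cT.$$

*Moreover, the final MAP estimate $\hat\theta$ satisfies $\|\hat\theta\|^2\le\epsilon\,\Phi(S)$.*

The last assertion shows that a factor below $\kappa$ on the comparator's loss cannot be bought with a larger constant on its squared norm.

We first describe the idea. Lemma 2.1 is nearly tight on an example that has the worst margin and points along a coordinate where only the prior supplies curvature. We call such examples *probes*. To reuse a coordinate, we must raise the margins of the old probes on it until they have no influence. Doing so with extra examples would increase $\Phi$ too much. Instead, the new probes push a shared coordinate, a *piston*, whose advance raises the margins of the old ones.

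Pistons must eventually be reset. To keep old probes inactive, we store a counter in pairs of coordinates, called *wheels*. Each probe includes a term that is large whenever the counter differs from its value when the probe was given. Higher wheels turn rarely and can have many more positions, so $O(\log\log T)$ wheels suffice. The examples that steer these *inner* pistons and wheels also accumulate curvature, and a second, *outer* set removes it. The examples that steer the outer set have margins so negative that they never need to be removed.

### 4.1 The Sequence

Choose $z_*\in\mathbb R$ and $a\in(0,1)$ such that, with $\lambda=a^2\nu^2$ and $\varphi=f_\lambda(z_*)$,

$$f(z_*)/\varphi>\kappa-\epsilon/2.$$

Let $K$ be a large integer and let $\delta=1/K$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\nu,z_*,a$. We fix $K$ and then take $T$ large, and $o(\cdot)$ refers to $T\to\infty$.

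**Parameters.** The counters use the radices $M_l=2^{\lceil5(1.1)^l\rceil}$ for $l\ge1$. Summing geometric series gives

$$M_l\ge64,\qquad\sum_l1/M_l\le1/8,\qquad M_l^{10}\le2^{65}M_1\cdots M_{l-1}.\tag{5}$$

Set

$$w=K^3\lceil\log\log T\rceil,\quad U=K^6w^2,\quad P=K^9,\quad b=K^7w,\quad\eta=\frac{\varphi w}{U},\quad m=\Big\lfloor\frac{(1-\delta)U}{\varphi}\Big\rfloor.$$

Then $b\eta=K\varphi$ and $1-\delta-o(1)\le m\eta/w\le1-\delta$.

Let $W$ be the least power of two with $W\ge K^3\log T$. Let $J$ be least such that $R:=M_1\cdots M_J\ge W^2$. Put

$$V=RPU,\qquad N=\lfloor e^{-2K}T/(PV)\rfloor,\qquad Z=NPV,$$

and let $J'$ be least such that $M_1\cdots M_{J'}\ge N$. By (5), $R=O(W^{2.2})$, so $PV\le\log^3T$ and $Z\sim e^{-2K}T$. Also $J,J'=O(\log\log T)$, and every radix in use is $O(T^{0.1})$.

**Coordinates.** There are $b$ probe coordinates $\theta^{(0)},\dots,\theta^{(b-1)}$. The other coordinates form the blocks listed below. A block $y$ of *stiffness* $E$ stands for the actual coordinates $\nu\sqrt E\,y$. Its penalty is thus $E\|y\|^2/2$, and a term $v\cdot y$ in a margin contributes $\|v\|^2/(\nu^2E)$ to the squared norm of the input.

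| Block | Dimension | Stiffness | Tolerance |
|---|---|---|---|
| inner pistons $p_{r,d}$, for $1\le r,d\le P$ | 1 | $\delta^5U$ | $\delta^3$ |
| inner wheels $y_l$, for $l\le J$ | 2 | $K^4UM_l^7$ | $\delta^3M_l^{-4}$ |
| outer pistons $s_r$, for $1\le r\le P$ | 1 | $\delta V$ | $\delta^3$ |
| outer wheels $y'_l$, for $l\le J'$ | 2 | $\delta PVM_l^7$ | $\delta^3M_l^{-4}$ |
| bias $\beta$ | 1 | $\delta Z$ | $T^{-1/2}$ |

We specify each example by its margin, written as an affine function. *Its constant term is always multiplied by $\beta$*, so the margin is in fact linear.

**Time and tags.** The sequence has $N$ *epochs*. An epoch has $P$ *cycles*, a cycle has $R$ *bursts*, and a burst has $P$ *strokes*. There are $Z/U$ strokes in all.

Number the bursts of each cycle from 0, and write this number in the mixed radix $M_1,M_2,\dots$, with the first digit changing fastest. If its $l$th digit is $i$, the $l$th *direction* of the burst is the unit vector $u_l\in\mathbb R^2$ at $i/M_l$ of a full turn. The number of the epoch defines directions $u'_l$ in the same way. The *tags* of the burst and the epoch are

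$$g=\sum_{l\le J}M_l^3(1-u_l\cdot y_l),\qquad g'=\sum_{l\le J'}M_l^3(1-u'_l\cdot y'_l).$$

**Examples.** Each example uses the tags of the burst and epoch in which it is given.

- *Probe* $k$ of a stroke with piston $p$, for $0\le k<m$, has margin
$$a\theta^{(k\bmod b)}+z_*-k\eta+w(p+g+g').$$
- An *inner force* $(\psi,\omega)$ is $\omega/w$ copies of the example $w(\psi+g')$.
- An *outer force* $(\psi,\omega)$ is $\omega/W$ copies of the example $W\psi$.
- An *anchor* has the constant margin $K$.

Here $\psi$ is an affine function and $\omega$ is the *weight* of the force. All numbers of copies below are integers.

Every piston and wheel has a *target*, initially 0. To *move* such a block $y$ from target $u$ to a different target $\tilde u$, we give the force $((\tilde u-u)\cdot y-4,\;E)$, where $E$ is the stiffness of $y$. This force is inner or outer according to the block. If the target is unchanged, nothing is given. The target of $\beta$ is always 1.

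**Schedule.** Certain times are designated as *checkpoints*.

1. *Opening an epoch.* Reset the targets of all inner blocks to 0, without giving examples. Move the outer wheels to the directions of the epoch and the outer pistons to 0.

2. *Opening a burst of cycle $r$.* Move the inner wheels to the directions of the burst, and move $p_{r,1},\dots,p_{r,P}$ to 0. Checkpoint.

3. *Stroke $d$ of this burst.* Its piston is $p=p_{r,d}$. Give the *load*, which is the inner force
$$\Big(-\delta-p+\tfrac{1+\delta}{1-\delta}s_r,\;U\Big),$$
and probes $0,\dots,b-1$. Checkpoint. Give probes $b,\dots,m-1$, with a checkpoint after each. Then give the *release*, which is the inner force
$$\Big(p-1-\delta+\tfrac{\delta}{1-\delta}s_r,\;U\Big),$$
and move $p$ to 1. Checkpoint.

4. *Closing cycle $r$.* Move $s_r$ to $1-2\delta$. Checkpoint. Give the outer force $(s_r-1-\delta,\;\omega)$, where $\omega$ is the total weight of this cycle's counterweights (defined next), and move $s_r$ to 1. Checkpoint.

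Immediately before each checkpoint we make two additions. First, let $\Gamma$ be the sum of the coefficients of $s_r$ over all load and release examples given so far in the current cycle $r$. Add *counterweights*, which are outer forces $(-\delta-s_r,\;W)$, until the cycle has $\lfloor\Gamma/W\rfloor$ of them. Second, let $\Lambda$ be $\delta Z$ plus the sum of the absolute values of the constant terms of all outer force examples so far. Add anchors until there are $\lfloor\Lambda/(K\pi(K))\rfloor$ in total.

**Lemma 4.2:** *The sequence has length at most $T$, dimension $O(K^{10}\log\log T)$, and inputs of norm at most 1. The inner moves of one epoch have total weight $O(\delta^5PV)$. Over the whole sequence, moves have weight $O(\delta Z)$, other forces have weight $O(Z)$, and there are $O(\delta e^KZ)$ anchors.*

**Proof:** Inner piston moves weigh at most $2\delta^5U$ per stroke. Inner wheel $l$ moves $R/(M_1\cdots M_{l-1})$ times per cycle. By (5), these moves weigh $O(K^4UR)=O(\delta^5V)$ per cycle.

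Outer piston moves weigh at most $3\delta V$ per cycle. Outer wheel $l$ moves at most $2N/(M_1\cdots M_{l-1})$ times, for a total weight of $O(\delta Z)$. The other forces weigh $O(V)$ per cycle. So $\Lambda=O(Z)$, which bounds the number of anchors. There are $O(Z)$ probes, and the length is $O(e^KZ)\le T$.

The dimension is $b+P^2+P+2J+2J'+1$. Probes and inner force examples have coefficients $O(w)$ on at most two pistons, coefficients $O(wM_l^3)$ on wheels, and constant terms $O(T^{0.31})$. By the table, the blocks contribute $O(\delta)$ to their squared norms. Outer force examples have squared norm $O(W^2/(\delta V))=O(\delta)$, and anchors have squared norm $o(1)$. Finally, $a^2+O(\delta)\le1$. $\square$

### 4.2 Locating the MAP Estimate

A stroke is *running* at the checkpoints between its load and its release. The *box* of a checkpoint is the set on which every block is within its tolerance of its target, with one exception. If a stroke is running and $k$ of its probes have been given, the interval for its piston is centered at $k\eta/w$. The box does not restrict the probe coordinates. For a running stroke with piston $p$, put

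$$\zeta=z_*-k\eta+w(p+g+g').$$

**Lemma 4.3:** *At each checkpoint the MAP estimate lies in the box. If a stroke is running, then $|\zeta-z_*|\le\delta$ and $0\le\theta^{(k\bmod b)}\le O(\delta)$. Otherwise, the probe coordinates are nonnegative and sum to $o(1)$.*

**Proof:** Let $F$ be the objective at the checkpoint. We evaluate everything at the minimizer of $F$ over the box. It suffices to show that no block is on the boundary of its ball, for then this point is the global minimizer. Recall that on such a boundary the outward derivative of $F$ would be at most 0.

The probe coordinates are free, so $a\theta^{(i)}$ equals $\lambda$ times the total pull of the probes on coordinate $i$. In particular, $\theta^{(i)}\ge0$.

*Tags.* On the box, each tag is within $\sum_l2\delta^3/M_l\le\delta^3/4$ of its value at the targets. That value is 0 if the digits of the tag are the current ones. In general it is at least $D=\sum8M_l$, where the sum is over the digits that differ, because distinct directions satisfy $1-u\cdot\tilde u\ge8/M_l^2$. Summing over all digit strings,

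$$\sum e^{-D/2}\le\prod_l(1+M_le^{-4M_l})=O(1).\tag{6}$$

*Live and dead examples.* Call an example *live* if its margin is at most $-\delta^2w/2$, and *dead* if it is at least $\delta^2w/2$. We classify all examples other than the anchors and the probes of the running stroke.

- Outer force examples are live, with margin at most $-\delta W/2$.
- Probes and inner force examples from an earlier epoch are dead. Their margins are at least $w(D-8)\ge w+D/2$, where $D\ge512$ belongs to the tag of that epoch.
- Probes from an earlier burst of the current cycle are dead, because of their burst tag.
- The remaining probes of finished strokes have a piston with target 1. Their margins are at least $\delta w/2$, so they are dead.
- Inner moves of the current epoch are live.
- Loads and releases from cycle $r$ of the current epoch are live until the target of $s_r$ reaches 1, and dead afterwards.

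For the last item, evaluate $\psi$ at the center of the box, which changes $\psi+g'$ by $O(\delta^3)$. When $s_r=0$ we have $\psi\le-\delta$. When $s_r\in\{1-2\delta,1\}$ we have $p=1$, so $\psi$ is $\frac{s_r}{1-\delta}-1=\mp\frac{\delta}{1-\delta}$ times either $1+\delta$ or $\delta$.

Now replace the pull of each classified example by 1 if it is live and by 0 if it is dead. An epoch has $O(\log^3T)$ probes and inner force examples. By (6), the total error in the pulls of all such examples is

$$O(\log^3T)\,e^{-\delta^2w/2}=O\big((\log T)^{3-K/2}\big).$$

For outer forces the total error is at most $Te^{-\delta W/2}\le T^{1-K^2/2}$. The replacement thus changes the gradient by $o(1)$ on a piston and by $o(M_l^3)$ on a wheel. After it, the live moves of a block telescope. Together with the penalty, they contribute $E(y-\text{target})$ to the gradient on that block.

*The running piston.* Let $\mu$ be the total pull of the running stroke's probes, and let $\mu_i$ be the part on coordinate $i$. Then $a\theta^{(i)}=\lambda\mu_i+o(1)$. Earlier loads and releases cancel in the direction $p$, so

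$$\partial F/\partial p=\delta^5Up+U-w\mu+o(1)=U\big(1-\eta\mu/\varphi+O(\delta^5)\big).\tag{7}$$

Let $\alpha(z)$ be the unique solution of $\alpha=\pi(z+\lambda\alpha)$. The minimum defining $f_\lambda(z)$ is attained at $u=\lambda\alpha(z)$. The function $\alpha=-f_\lambda'$ is positive and decreasing, and $f_\lambda(z)=\int_z^\infty\alpha$.

Probe $k-j$ has margin $\zeta+j\eta+\lambda\mu_i+o(1)$, where $i$ is its coordinate. Its pull is at most $\mu_i$. Since $t\mapsto t-\pi(z+\lambda t)$ is increasing, it follows that its pull is at most $\alpha(\zeta+j\eta-o(1))$, and that $\mu_i\ge\alpha(\zeta+j\eta+o(1))$. The last $b$ probes use distinct coordinates, so

$$\sum_{j=1}^b\alpha(\zeta+j\eta+o(1))\le\mu\le\sum_{j\ge1}\alpha(\zeta+j\eta-o(1)).$$

We compare these sums with integrals, using $\eta=o(1)$, $b\eta=K\varphi$ and $f_\lambda(z)\le e^{-z}$. If $\zeta\ge z_*+\delta$, then

$$\eta\mu\le f_\lambda(z_*+\delta)+o(1)\le\varphi-\Omega(\delta),$$

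so (7) is positive. If $\zeta\le z_*-\delta$, then

$$\eta\mu\ge f_\lambda(z_*-\delta)-f_\lambda(z_*-\delta+K\varphi)-o(1)\ge\varphi+\Omega(\delta),$$

so (7) is negative.

At the upper end of the interval for $p$ we have $\zeta-z_*\ge w\delta^3/2>\delta$, and symmetrically at the lower end. So $p$ is interior and (7) vanishes. Hence $|\zeta-z_*|\le\delta$ and $w\mu\le2U$. The probes on coordinate $k\bmod b$ are those with $j=b,2b,\dots$. Their total pull is $O(e^{-K\varphi})$, so $\theta^{(k\bmod b)}=O(\delta)$. If no stroke is running, the total pull of all probes is $o(1)$, which gives the last claim of the lemma.

*The other pistons and the wheels.* On each of these blocks the gradient is $E(y-\text{target})$ plus a remainder. The block is interior if the remainder has norm less than $E$ times the tolerance.

- On an idle inner piston, loads and releases cancel. The remainder is $o(1)<\delta^8U$.
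- On an outer piston, the counterweights of a closed cycle cancel its closing force. Those of an open cycle cancel the live loads and releases to within $W$. The remainder is at most $W+o(1)<\delta^4V$.
- On an inner wheel, the remainder comes from the tags of the running probes. It is at most $(2U+o(1))M_l^3<KUM_l^3$.
- On an outer wheel, it comes from the tags of the running probes, the live loads and releases, and the live inner moves. By Lemma 4.2 it is at most $(2U+2V+O(\delta^5PV))M_l^3<\delta^4PVM_l^3$.

*The bias.* All outer force examples have negative constant terms. Probes and inner force examples have total pull $O(\log^3T)$ and constant terms $O(T^{0.31})$. By the choice of the number of anchors,

$$\frac{\partial F}{\partial\beta}=\delta Z(\beta-1)+\Lambda\Big(1-\frac{\pi(K\beta)}{\pi(K)}\Big)+O(T^{0.32}).$$

The second term has the sign of $\beta-1$. At $|\beta-1|=T^{-1/2}$, the first has modulus asymptotic to $\delta e^{-2K}\sqrt T$, which dominates the error. So $\beta$ is interior as well. $\square$

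### 4.3 Comparing the Losses

**Proof of Theorem 4.1:** The checkpoints divide the sequence into *batches*. The *cost* of a batch is the increase in $\Phi_t$ across it. Each probe with $k\ge b$ is a batch by itself. The number of these *single probes* is

$$(m-b)Z/U=(1-O(\delta))Z/\varphi.$$

By Lemma 4.3, a single probe arrives with margin $z_*+O(\delta)$. Therefore

$$L_{\rm MAP}(S)\ge(1-O(\delta))\,Zf(z_*)/\varphi.\tag{8}$$

To bound the cost of a single probe, increase its coordinate by $\lambda\alpha(z_*)/a$ from the preceding MAP estimate. No earlier loss increases. The coordinate was $O(\delta)$, so the new loss and the change in the penalty sum to $\varphi+O(\delta)$. All single probes together thus cost at most $(1+O(\delta))Z$.

The cost of any other batch, except the first, is at most its loss at the preceding MAP estimate. That estimate lies in the preceding box, where every tag is at least $-\delta^3/4$. We use $f(z)\le1+\max(0,-z)$ and Lemma 4.2.

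- Moves have $\psi\ge-7$ and total weight $O(\delta Z)$, so they cost $O(\delta Z)$.
- All other forces have $\psi\ge-4\delta$ on the preceding box. Indeed, that box is centered at $p=s_r=0$ for a load, at $p=m\eta/w$ and $s_r=0$ for a release, at $s_r=0$ for a counterweight, and at $s_r=1-2\delta$ for a closing force. Their total weight is $O(Z)$, so they cost $O(\delta Z)$.
- The first $b$ probes of a stroke have margins at least $-O(K+\delta^3w)$. They cost $O(b(K+\delta^3w))=O(\delta U)$ per stroke, and $O(\delta Z)$ in all.
- Each anchor costs $O(e^{-K})$, for a total of $O(\delta Z)$.

The first batch consists of moves and anchors. Evaluating the objective at the center of its own box, with the probe coordinates at 0, shows that it too costs $O(\delta Z)$. Here we use that the total stiffness of the pistons and wheels is at most the total weight of all moves. We conclude that

$$\Phi(S)\le(1+O(\delta))Z.$$

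Together with (8), this gives $L_{\rm MAP}(S)/\Phi(S)\ge\kappa-\epsilon/2-O(\delta)$. By Lemma 2.1 and (8), $\Phi(S)=\Omega(Z)=\Omega(e^{-2K}T)$. Finally, the total stiffness of all blocks is $O(\delta Z)$, so Lemma 4.3 at the last checkpoint gives $\|\hat\theta\|^2=O(\delta Z)$. Taking $K$ large enough proves the theorem. $\square$
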